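# A Short Proof that Solomonoff Induction Can Fail on a Difference Random Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kusum [10] proved that the predictions of some optimal c.e. semimeasure fail to converge to the uniform measure along some difference random sequence. That proof rests on the forcing construction of Day and Miller and on two further theorems about effective Lebesgue density. We give an elementary proof that uses only textbook facts about Martin-Löf randomness. A greedy deletion procedure yields a random pair of sequences that both vanish on an infinite co-c.e. set. One coordinate of any random pair is difference random, and its prescribed zeros give an explicit semimeasure that mispredicts it. The same pair shows that neither Oberwolfach randomness nor density randomness ensures the convergence of c.e. supermartingales, which answers two questions from [10].

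## 1 Introduction

### 1.1 Outline

A predictor who watches the tosses of a fair coin should eventually give each outcome a probability close to 1/2. By Solomonoff's theorem [13], every optimal c.e. semimeasure does so almost surely. Algorithmic randomness lets us ask on which individual sequences this success is assured.

Hutter and Muchnik [9] showed that Martin-Löf randomness is not enough. Their counterexample computes the halting problem, and the difference random sequences are exactly the Martin-Löf random sequences that do not [8]. Difference randomness was therefore a natural next candidate [12]. The main theorem of Kusum's thesis [10, Theorem 7.3.2] rules it out: there are a difference random $X$ and an optimal c.e. semimeasure $D$ with $D(X_n \mid X_{1:n-1}) \not\to 1/2$.

The proof in [10] is the only earlier one we know. It uses Day–Miller forcing [3] to find a difference random sequence on which a c.e. *martingale* oscillates, and then concentrates the oscillations on consecutive bits. We avoid both steps. A semimeasure may discard mass, and this lets it exploit a much simpler feature of a sequence: an infinite co-c.e. set of positions that all carry the bit 0.

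The rest of this section fixes definitions. Section 2 produces the sequence, and Section 3 defines the semimeasure and completes the proof. Section 4 gives two refinements on which the proof does not depend. Section 5 compares the two proofs and states an open question.

### 1.2 Preliminaries

Let $\mathbb{N}=\{1,2,\dots\}$. For $X\in\{0,1\}^\infty$, we write $X_n$ for its $n$-th bit and $X_{1:n}$ for its prefix of length $n$. The empty string is $\epsilon$, the uniform measure is $\lambda$, and $\lambda(\sigma)=2^{-|\sigma|}$. Pairs of sequences carry the measure $\lambda^2=\lambda\times\lambda$. A subset of $\mathbb{N}$ is *co-c.e.* if its complement is computably enumerable (c.e.).

A $\Sigma^0_1$ class is the union of a computable increasing sequence of clopen sets. A $\Pi^0_1$ class is the complement of a $\Sigma^0_1$ class. By compactness, the emptiness of a $\Pi^0_1$ class is a c.e. property of its index.

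**Definition 1.2.1.** *A semimeasure is a function $\rho:\{0,1\}^*\to[0,1]$ with $\rho(\sigma)\ge\rho(\sigma0)+\rho(\sigma1)$ for all $\sigma$. It is c.e. if its values can be computably approximated from below, uniformly in $\sigma$. A c.e. semimeasure is optimal if it dominates every c.e. semimeasure up to a positive constant factor. Its predictions are $\rho(b\mid\sigma)=\rho(\sigma b)/\rho(\sigma)$.*

**Definition 1.2.2.** ***(Franklin and Ng [8])*** *A difference test is a sequence $\{\mathcal{U}_i\setminus\mathcal{V}_i\}_{i\in\mathbb{N}}$, where $\mathcal{U}_i$ and $\mathcal{V}_i$ are uniformly $\Sigma^0_1$ and $\lambda(\mathcal{U}_i\setminus\mathcal{V}_i)\le2^{-i}$. A sequence fails the test if it lies in every $\mathcal{U}_i\setminus\mathcal{V}_i$. It is difference random if it fails no such test.*

Allowing only tests with all $\mathcal{V}_i$ empty gives Martin-Löf randomness, so difference random sequences are Martin-Löf random. A *random pair* is a pair $(X,Y)$ that is Martin-Löf random for $\lambda^2$. Equivalently, $X_1Y_1X_2Y_2\dots$ is Martin-Löf random.

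The proof imports only the following standard facts, which can be found in [5].

**Fact 1.2.3.**

1. *Some nonempty $\Pi^0_1$ class consists entirely of random pairs. No $\Pi^0_1$ class of measure zero contains a random pair.*
2. ***(Solovay)*** *If the classes $\mathcal{G}_i$ are uniformly $\Sigma^0_1$ and $\sum_i\lambda^2(\mathcal{G}_i)<\infty$, then a random pair lies in only finitely many of them.*
3. ***(Levin [11])*** *There is an optimal c.e. semimeasure $M$. For each Martin-Löf random $X$, there is $c\in\mathbb{N}$ such that $M(X_{1:n})\le c\,2^{-n}$ for all $n$.*

## 2 Random Pairs

### 2.1 Zeros on a Co-c.e. Set

Say that $X$ *vanishes on* $A\subseteq\mathbb{N}$ if $X_n=0$ for all $n\in A$. A Martin-Löf random sequence cannot vanish on an infinite c.e. set, but it can vanish on an infinite co-c.e. set. Up to exchanging 0 and 1, Webb [14, Theorem 3.7.10] deduced this from the indifferent sets of Figueira, Miller and Nies [7]. We need a version for pairs, and we prove it directly. The verification uses Dekker's device of true stages [4].

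**Lemma 2.1.1.** *There are an infinite co-c.e. set $A$ and a random pair $(X,Y)$ such that both $X$ and $Y$ vanish on $A$.*

*Proof.* Let $\mathcal{P}$ be a nonempty $\Pi^0_1$ class of random pairs. For $F\subseteq\mathbb{N}$, put

$$\mathcal{P}_F=\{(X,Y)\in\mathcal{P} : X_n=Y_n=0\text{ for all }n\in F\}.$$

Call a finite set $F$ *bad* if $\mathcal{P}_F=\varnothing$. Bad sets are nonempty and can be computably enumerated. Starting from $\mathbb{N}$, run this enumeration and apply one rule:

> When a bad set appears and none of its elements has yet been deleted, delete its largest element.

Let $A$ be the set of numbers that are never deleted. Then $A$ is co-c.e. and has no bad subset, so $\mathcal{P}_A\ne\varnothing$ by compactness. It remains to show that $A$ is infinite.

Suppose $A$ is finite, so that deletions never cease. For each $t$, let $n_t$ be the least number deleted after step $t$. When $n_t$ is deleted, every smaller number still present belongs to $A$, by minimality. The bad set that causes this deletion is therefore contained in $A\cup\{n_t\}$. Hence no pair in $\mathcal{P}_A$ has $X_{n_t}=Y_{n_t}=0$.

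No number is deleted twice, so $n_t$ takes infinitely many values. It follows that $\lambda^2(\mathcal{P}_A)\le(3/4)^k$ for every $k$. But $A$ is finite, so $\mathcal{P}_A$ is a $\Pi^0_1$ class, and it contains a random pair. This contradicts Fact 1.2.3(1). □

### 2.2 Difference Randomness of One Coordinate

We work with pairs because of the next lemma. Its statement is known, and follows from van Lambalgen's theorem together with the characterization of difference randomness in [8]. To rely on neither result, we argue from the definition.

**Lemma 2.2.1.** *If $(X,Y)$ is a random pair, then $X$ or $Y$ is difference random.*

*Proof.* Suppose that $X$ fails the test $\{\mathcal{U}_i\setminus\mathcal{V}_i\}$ and $Y$ fails the test $\{\mathcal{U}'_i\setminus\mathcal{V}'_i\}$. A second subscript $s$ denotes the clopen set enumerated by stage $s$, which is empty for $s=0$. By symmetry, we may assume that for infinitely many $i$, $X$ enters $\mathcal{U}_i$ no later than $Y$ enters $\mathcal{U}'_i$.

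As $t$ grows, the clopen sets $\mathcal{U}_{i,s}\setminus\mathcal{V}_{i,t}$ decrease to a subset of $\mathcal{U}_i\setminus\mathcal{V}_i$. So, given $i$ and $s$, we can effectively find one of them with measure at most $2^{-i+1}$. Call it $\mathcal{C}_{i,s}$, and define the uniformly $\Sigma^0_1$ classes

$$\mathcal{G}_i=\bigcup_{s\ge1}\ \mathcal{C}_{i,s}\times\bigl(\mathcal{U}'_{i,s}\setminus\mathcal{U}'_{i,s-1}\bigr).$$

The second factors are pairwise disjoint, so $\lambda^2(\mathcal{G}_i)\le2^{-i+1}$.

If $Y$ enters $\mathcal{U}'_i$ at stage $s$ and $X\in\mathcal{U}_{i,s}$, then $X\in\mathcal{C}_{i,s}$, because $X\notin\mathcal{V}_i$. Thus $(X,Y)\in\mathcal{G}_i$ for infinitely many $i$, contradicting Fact 1.2.3(2). □

## 3 Non-convergence for Difference Randomness

### 3.1 From Zeros to Wrong Predictions

The semimeasure below adapts two ideas of Hutter and Muchnik [9, Section 4]. One is to average the indicator of a c.e. tree over the next bit. The other is to mix the result with $M$ using a large weight. Their tree comes from approximations to a leftmost random sequence, whereas ours comes from the set $A$.

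**Lemma 3.1.1.** *Suppose that a Martin-Löf random $X$ vanishes on an infinite co-c.e. set $A$. Then some optimal c.e. semimeasure $D$ satisfies $D(X_n\mid X_{1:n-1})\le 3/8$ for infinitely many $n$.*

*Proof.* Let $T$ be the set of strings whose 1s all occur at positions outside $A$. It is c.e., is closed under prefixes, and contains every prefix of $X$. Define the c.e. function

$$\nu(\sigma)=\sum_{b\in\{0,1\}\,:\,\sigma b\in T}\lambda(\sigma b).$$

We have $\nu\le\lambda$ everywhere and $\nu=0$ outside $T$. Hence $\nu(\sigma0)+\nu(\sigma1)\le\nu(\sigma)$, and $\nu$ is a semimeasure. Along $X$,

$$\nu(X_{1:n})=\begin{cases}2^{-n-1}&\text{if }n+1\in A,\\ 2^{-n}&\text{if }n+1\notin A.\end{cases}\tag{1}$$

Take $M$ and $c$ from Fact 1.2.3(3), and set

$$D=\frac{M+4c\,\nu}{1+4c}.$$

This is a c.e. semimeasure, and it is optimal because $D\ge M/(1+4c)$.

The set $A$ is infinite. So is its complement, since $X$ has infinitely many 1s. There are therefore infinitely many $n$ with $n\notin A$ and $n+1\in A$. For each of them, (1) gives

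$$D(X_n\mid X_{1:n-1})\le\frac{M(X_{1:n})+4c\,\nu(X_{1:n})}{4c\,\nu(X_{1:n-1})}\le\frac{c\,2^{-n}+4c\,2^{-n-1}}{4c\,2^{-n+1}}=\frac38.\qquad\square$$

### 3.2 The Negative Result

**Theorem 3.2.1.** ***(Kusum [10, Theorem 7.3.2])*** *For some $\lambda$-difference random $X\in\{0,1\}^\infty$ and some optimal c.e. semimeasure $D$,*

$$D(X_n\mid X_{1:n-1})\not\to\lambda(X_n\mid X_{1:n-1}).$$

*Proof.* By Lemma 2.2.1, one coordinate of the pair from Lemma 2.1.1 is difference random. Call it $X$. It vanishes on an infinite co-c.e. set, so Lemma 3.1.1 gives an optimal $D$ whose prediction for $X_n$ is infinitely often at most $3/8$. The prediction of $\lambda$ is always $1/2$. □

## 4 Two Refinements

### 4.1 Oberwolfach and Density Randomness

Kusum calls a sequence *SD random* if every c.e. supermartingale converges along it. She asks whether Oberwolfach randomness implies SD randomness, and whether density randomness does [10, Section 8.2]. The pair from Lemma 2.1.1 settles both questions.

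**Definition 4.1.1.** ***(Bienvenu et al. [1])*** *A left-c.e. bounded test is a nested, uniformly $\Sigma^0_1$ sequence $\{\mathcal{U}_i\}_{i\in\mathbb{N}}$ with $\lambda(\mathcal{U}_i)\le\alpha-\alpha_i$, where $\{\alpha_i\}$ is a computable nondecreasing sequence of rationals with finite limit $\alpha$. A sequence is Oberwolfach random if it lies in $\bigcap_i\mathcal{U}_i$ for no such test.*

Every Oberwolfach random sequence is *density random* [1]. This means that it is Martin-Löf random and that every $\Pi^0_1$ class containing it has dyadic density one at it. The following analogue of Lemma 2.2.1 is also known (see [1] and [6]), and we include a proof.

**Lemma 4.1.2.** *If $(X,Y)$ is a random pair, then $X$ or $Y$ is Oberwolfach random.*

*Proof.* Suppose that left-c.e. bounded tests $\{\mathcal{U}_i\}$ and $\{\mathcal{U}'_i\}$ capture $X$ and $Y$. By adding the two approximations and shifting, we may assume that both tests have the same bound $\alpha-\alpha_i$, with $\alpha_1=0$. Fix an integer $N>\alpha$.

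Given $k$, enumerate $\mathcal{G}_k$ as follows. For each integer $j$ with $0\le j<N2^k$, search for the least $i$ with $\alpha_i\ge j2^{-k}$. If it is found, add to $\mathcal{G}_k$ each clopen set $\mathcal{U}_{i,s}\times\mathcal{U}'_{i,s}$ that has measure at most $4^{-k}$. Then $\lambda^2(\mathcal{G}_k)\le N2^{-k}$.

For the largest $j$ whose search succeeds, we have $\alpha-\alpha_i\le2^{-k}$, so all of $\mathcal{U}_i\times\mathcal{U}'_i$ is added. Hence $(X,Y)$ lies in every $\mathcal{G}_k$, contradicting Fact 1.2.3(2). □

**Theorem 4.1.3.** *There is an Oberwolfach random, and hence density random, sequence $X$ that is not SD random. Moreover, $D(X_n\mid X_{1:n-1})\not\to1/2$ for some optimal c.e. semimeasure $D$.*

*Proof.* Let $X$ be an Oberwolfach random coordinate of the pair from Lemma 2.1.1. Lemma 3.1.1 provides $D$. By (1), the c.e. supermartingale $\nu/\lambda$ takes each of the values $1/2$ and $1$ infinitely often along $X$. □

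### 4.2 A Limit Computable Counterexample

Theorem 3.2.1 places no bound on the complexity of $X$, but the Day–Miller sequence used in [10] is $\Delta^0_2$. A small change to the deletion rule recovers this feature too.

**Proposition 4.2.1.** *The pair in Lemma 2.1.1 can be chosen $\Delta^0_2$. Consequently, so can the sequences in Theorems 3.2.1 and 4.1.3.*

*Proof.* Regard a pair as a sequence over the alphabet $\{0,1\}^2$, and let $[w]$ be the set of pairs extending a word $w$. Let $\mathcal{P}^s$ be a computable sequence of clopen sets decreasing to $\mathcal{P}$, and define $\mathcal{P}^s_F$ as before.

At stage $s$, delete each remaining $n\le s$ for which there are a set $F$ of remaining numbers below $n$ and a word $w$ of length $|F|$ such that

$$[w]\cap\mathcal{P}^s_F\ne\varnothing\quad\text{and}\quad[w]\cap\mathcal{P}^s_{F\cup\{n\}}=\varnothing.$$

Let $A$ be the co-c.e. set of numbers never deleted.

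Suppose $A$ is finite, and define $n_t$ as in Lemma 2.1.1. Each $n_t$ is deleted on account of one of the finitely many $(F,w)$ with $F\subseteq A$. Some $(F,w)$ thus accounts for infinitely many values of $n_t$, at arbitrarily late stages. The $\Pi^0_1$ class $[w]\cap\mathcal{P}_F$ is then nonempty by compactness and null as before, a contradiction. So $A$ is infinite.

Let $F_k$ consist of the first $k$ elements of $A$. If $|w|=k$ and $[w]$ meets $\mathcal{P}_{F_k}$, then $[w]$ meets $\mathcal{P}_{F_{k+1}}$, since otherwise $\max F_{k+1}$ would eventually be deleted. The halting problem computes $A$ and decides the emptiness of $\Pi^0_1$ classes. It can therefore compute words $w_0\prec w_1\prec\cdots$ with $|w_k|=k$ and $[w_k]\cap\mathcal{P}_{F_k}\neq\varnothing$. Their limit lies in each closed set $\mathcal{P}_{F_k}$, and hence in $\mathcal{P}_A$. □

## 5 Conclusion

### 5.1 Main Contributions

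Before its final mixing step, the proof of Theorem 3.2.1 in [10] needs five ingredients:

- the Day–Miller forcing, which separates positive density from density one [3];
- the characterization of difference randomness by positive density [2];
- the theorem that a $\Pi^0_1$ class has upper density one at its Martin-Löf random members [1];
- the approximation of c.e. supermartingales by computable ones [10, Lemma 6.3.3];
- a construction that turns slow oscillation into one-step jumps [10, Lemma 7.3.1].

Our proof uses none of them. It consists of one deletion rule, one Solovay test and one explicit formula, and the jumps occur in a single step by construction. Nor does it reprove the Day–Miller separation in another form: by Theorem 4.1.3, the counterexample can itself be density random.

### 5.2 Open Questions

The sequences that vanish on a fixed infinite co-c.e. set form a $\Pi^0_2$ class of measure zero, so none of them is weakly 2-random. We leave open whether an optimal c.e. semimeasure can fail to converge on a weakly 2-random sequence.
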